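\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\cnt}{\mathit{cnt}}
\newcommand{\pool}{\mathit{pool}}
\newcommand{\fuel}{\mathit{fuel}}
\newcommand{\spent}{\mathit{spent}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\smartpar}[1]{\medskip\noindent\textbf{#1}.}

\begin{document}

\title{Precise Counter Abstraction or Undecidability: A Dichotomy for Communication Primitives of Bounded Alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Precise Counter Abstraction or Undecidability}
\institute{}
\maketitle

\begin{abstract}
Eichler, Jacobs and Weil-Kennedy showed that $(0,1)$-counter abstraction is precise for parameterized systems that combine a controller with lossy broadcast, disjunctive guards, shared memory and guarded synchronization. We prove a converse. We view a communication primitive as a condition on the numbers of processes that play each role in a step. Extend these systems by any finite set of primitives of \emph{bounded alternation}, a class that contains all Boolean combinations of polynomial inequalities, congruences and monotone thresholds. Then either $(0,1)$-counter abstraction, refined by residues modulo a fixed number, is precise, and reachability, liveness and termination are \PSPACE-complete, or all these problems are undecidable. We also characterize precision for arbitrary primitives, give a decidable criterion for Presburger primitives, and show that the dichotomy fails without bounded alternation. Finally, we show that termination is undecidable for the general counter systems of Eichler et al., so their conjectured extension to liveness requires a restriction such as ours.
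\end{abstract}

\section{Introduction}

A parameterized system consists of a controller and an unknown number of identical finite-state user processes, and it has to be correct for every such number. Whether this can be checked automatically depends on how the processes communicate. The question has mostly been answered one communication primitive at a time~\cite{Bloem}.

Eichler, Jacobs and Weil-Kennedy~\cite{EJW} found a common reason for several of the positive answers. For lossy broadcast, disjunctive guards, shared memory, guarded synchronization and their combinations, it suffices to record which local states are occupied. This \emph{$01$-abstraction} has no spurious finite runs, and it puts reachability in \PSPACE. Their argument rests on a sufficient condition, compatibility with a well-quasi order. They conjecture that it extends to liveness and termination, perhaps for a restricted class of systems. Their work raises two further questions. Which other primitives can be added without losing precision? And when precision is lost, can some other technique recover decidability?

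We answer the first question for all primitives that are conditions on the numbers of processes playing each role in a step. We answer the second for those of \emph{bounded alternation}: when one of the numbers grows within a residue class, the condition changes its truth value a bounded number of times. For these primitives, counting modulo a constant is the only refinement that helps. Once they are added to the systems of~\cite{EJW}, \emph{verification is decidable if and only if $01$-abstraction with residues is precise}. Reachability, liveness and termination have the same boundary, and no complexity strictly between \PSPACE{} and undecidability occurs.

The boundary differs from compatibility. The guard ``$p$ and $q$ hold different numbers of processes'' is not compatible, but preserves precision. So does ``more than $\sqrt n$ of the $n$ processes are in $S$'', whereas ``more than $\theta n$ processes are in $S$'' causes undecidability for every real $\theta\in(0,1)$. Two primitives can each preserve precision and cause undecidability together.

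The proof asks whether finitely many tests can fix the size of a group of processes up to a factor of two. If they can, we simulate a counter machine with an encoding that absorbs this error. If they cannot, we show that every process of an abstract run can be replaced by a suitable number of copies so that all tests succeed at once.

\smartpar{Parameterized Systems and Related Work}
Our systems always have a controller and may use guarded synchronization. This matters for the lower bounds: rendezvous on its own, for example, has decidable safety verification~\cite{GS}. Apart from~\cite{EJW}, the closest results are the following.
\begin{itemize}
\item \emph{Undecidability for specific primitives.} Liveness is undecidable for broadcast protocols~\cite{EFM}. Safety is undecidable for protocols that mix conjunctive and disjunctive guards~\cite{EK}, for synchronous threshold automata~\cite{SKWZ}, and for threshold automata with synchronous actions~\cite{EJ}. Our reduction does not assume that a primitive can select a single process or compare two numbers exactly.
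\item \emph{Liveness.} Decision procedures are known for shared memory~\cite{DEGM}, for lossy broadcast~\cite{CMS}, and for rendezvous with synchronization but without a controller~\cite{ARZS}. Infinite traces of disjunctive systems are treated in~\cite{EJW}. Our algorithm follows the established approach of searching for a cyclic flow, and summarizes flows by relations like the transfer graphs of~\cite{BDGGG}.
\item \emph{Classifications.} Blondin and Raskin~\cite{BR} classify affine extensions of vector addition systems. B\`es~\cite{Bes} shows that every cardinality relation not already definable in weak monadic second-order logic over $(\N,<)$ makes that logic undecidable. He uses negation and universal quantification, which protocols lack, and his boundary is different: it puts $x\neq y$ on the undecidable side.
\end{itemize}
Counter abstraction goes back at least to~\cite{PXZ}. Copying processes is the familiar copycat argument~\cite{EGM}; the new issue is to choose the numbers of copies so that the primitives are satisfied. We also borrow repeated squaring from Lipton~\cite{Lipton}, and the device of imposing all constraints satisfied by a given tuple from constraint satisfaction~\cite{JCG}.

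\smartpar{Contributions}
Fix a finite set of primitives, used together with those of~\cite{EJW}.
\begin{itemize}
\item We characterize when $01$-abstraction, with or without residues, is precise for all protocols over this set (Sect.~\ref{sec:precise}).
\item We show that reachability, liveness (repeated reachability) and termination are then \PSPACE-complete (Sect.~\ref{sec:pspace}).
\item We prove that in every other case these problems are undecidable, provided the primitives have bounded alternation. This is our main result (Theorem~\ref{thm:main} in Sect.~\ref{sec:dichotomy}).
\item For Presburger primitives, we decide which case holds (Sect.~\ref{sec:presburger}).
\item We show that bounded alternation cannot be dropped, and that compatibility alone does not make termination decidable (Sect.~\ref{sec:limits}).
\end{itemize}

\section{Preliminaries}

\smartpar{Vectors}
We write $\N_+=\N\setminus\{0\}$ and $[n]=\{1,\dots,n\}$. For $z\in\N^V$ and $S\subseteq V$, let $z(S)=\sum_{v\in S}z_v$ and $|z|=z(V)$. Logarithms are binary.

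\smartpar{Counter Systems}
As in~\cite{EJW}, a \emph{counter system} has finite sets $C$ of controller states and $Q$ of user states. Its configurations are the pairs $(c,v)\in C\times\N^Q$, and its steps $(c,v)\to(c',v')$ satisfy $|v|=|v'|$. Given $c_0\in C$ and $Q_0\subseteq Q$, a configuration $(c_0,v)$ is \emph{initial} if $v$ vanishes outside $Q_0$. A \emph{path} is a sequence of consecutive steps, and a \emph{run} is a path from an initial configuration. We write $\#q$ for the current number of users in $q$.

\subsection{Types of Steps}

A \emph{primitive} of arity $d\ge0$ is a set $R\subseteq\N^d$. The \emph{basic} primitives are $\N_+^d$ for $d\in\{0,1,2\}$; the one of arity $0$ imposes no condition. Throughout, $\Gamma$ is a fixed finite set of primitives that includes the basic ones. We omit these when listing $\Gamma$.

\begin{definition}
A \emph{$\Gamma$-protocol} consists of $C,Q,c_0,Q_0$ and finitely many \emph{rules} $(c,R,\delta_0,\dots,\delta_d,c')$, where $c,c'\in C$, $R\in\Gamma$ has arity $d$, and $\delta_i\subseteq Q\times Q$.

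A \emph{move} of this rule is a triple $(i,p,q)$ with $(p,q)\in\delta_i$, and $i$ is its \emph{role}. A \emph{flow} $f$ is a multiset of moves. Let $\pre(f),\post(f)\in\N^Q$ count its moves by source and by target, and let $\cnt(f)\in\N^d$ count its moves with roles $1,\dots,d$. The rule induces a step $(c,\pre(f))\to(c',\post(f))$ for every flow with $\cnt(f)\in R$.
\end{definition}

Thus every user makes one move in each step, and the users with role $0$ are not counted. A user stays idle by taking a self-loop. A state without any move must be empty, which expresses a conjunctive guard. A protocol is \emph{non-blocking} if, in every rule, every state has a move with role $0$. Additional users then never disable a rule.

\begin{example}
The primitives of~\cite{EJW} are basic. A lossy broadcast uses $\N_+$, with the sending transition in $\delta_1$, and the receiving transitions and all self-loops in $\delta_0$. Shared memory is similar, with the register stored in the controller. A disjunctive guard uses $\N_+^2$, with one role for the moving users and one for a witness that stays in the guard. A guarded synchronization puts into $\delta_0$ its transitions from the states allowed by the conjunctive guard, and into $\delta_1$ those that also start in the disjunctive guard. A role played by the controller is omitted.

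Reliable broadcast uses $\{1\}$, rendezvous uses $\{(1,1)\}$, and a majority guard uses $\{(x_1,x_2)\mid x_1>x_2\}$.
\end{example}

For disjoint $S_1,\dots,S_d\subseteq Q$, the rule $\op{test}(R,S_1,\dots,S_d)$ has the self-loops on $S_i$ as $\delta_i$, and the self-loops on all remaining states as $\delta_0$. It leaves $v$ unchanged and is enabled exactly if $(v(S_1),\dots,v(S_d))\in R$.

\begin{definition}
A primitive $R$ has \emph{bounded alternation} if there are $m,b\geq1$ with the following property. Starting from any vector and repeatedly adding $m$ to one fixed coordinate, membership in $R$ changes at most $b$ times.
\end{definition}

We may replace $m$ by a multiple. Hence finitely many such primitives have common parameters $m,b$, and the class is closed under Boolean operations. It contains polynomial inequalities with real coefficients, polynomial congruences, and inequalities $g(x)\geq0$ for any $g$ that is nondecreasing or nonincreasing in each argument. By quantifier elimination, it contains all Presburger-definable sets.

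\subsection{Abstraction and Verification Problems}

For $\mu\ge1$, let $\alpha_\mu(0)=0$, and for $x>0$ let $\alpha_\mu(x)$ be the element of $[\mu]$ congruent to $x$ modulo $\mu$. We apply $\alpha_\mu$ componentwise and leave controller states unchanged. Thus $\alpha_1$ is the $01$-abstraction. Write $x\sim_\mu y$ if $\alpha_\mu(x)=\alpha_\mu(y)$, and $x\sqsubseteq_\mu y$ if also $x\le y$. The relation $\sim_\mu$ is a congruence for addition, and $\sqsubseteq_1$ is the order $\preceq_0$ of~\cite{EJW}.

The initial configurations and steps of the \emph{abstract system} are the $\alpha_\mu$-images of the concrete ones.

\begin{definition}
The abstraction $\alpha_\mu$ is \emph{precise for $\Gamma$} if, for every $\Gamma$-protocol, every finite run of the abstract system is the image of a concrete run.
\end{definition}

We consider four problems whose input includes a $\Gamma$-protocol. In each of them the number of users is unrestricted.
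\begin{itemize}
\item \emph{Control-state reachability}: does some run visit a given $c_f\in C$?
\item The \emph{cardinality reachability problem} (CRP): does some reachable configuration satisfy a given positive Boolean combination of atoms $\op{ctrl}=c$, $\op{ctrl}\neq c$, $\#q\geq a$ and $\#q=0$?
\item \emph{Repeated reachability}: does some run visit $c_f$ infinitely often?
\item \emph{Termination}: is every run finite?
\end{itemize}
Repeated reachability covers liveness properties of the controller whose violations are given by a B\"uchi automaton, by the usual product construction.

\section{Characterization of Precise Abstraction}
\label{sec:precise}

The \emph{saturation} of $R$ is $R^{\langle\mu\rangle}=\{x\mid x\sim_\mu r\text{ for some }r\in R\}$. Let $P^{\langle\mu\rangle}$ be the protocol $P$ with each primitive replaced by its saturation. Every step of $P$ is a step of $P^{\langle\mu\rangle}$.

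A \emph{sketch} is a finite sequence of steps of $P^{\langle\mu\rangle}$, given with their rules and flows, in which the target of each step has the same $\alpha_\mu$-image as the source of the next. A single configuration is a sketch of length $0$. Our first lemma is the argument of~\cite[Lemma~2]{EJW}, with residues added.

\begin{lemma}\label{lem:sketch}
\begin{enumerate}
\item If a path of $P^{\langle\mu\rangle}$ with flows $f_t$ ends in $(c,v)$ and $v\sqsubseteq_\mu v'$, then a path with the same rules and flows $g_t\sqsupseteq_\mu f_t$ ends in $(c,v')$.
\item For every sketch with flows $f_t$, there is a path of $P^{\langle\mu\rangle}$ with the same rules and flows $g_t\sqsupseteq_\mu f_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\post(f)\sqsubseteq_\mu v'$. The difference $v'-\post(f)$ is divisible by $\mu$ and vanishes wherever $\post(f)$ does. For each state $q$, add this difference to a move with target $q$ that occurs in $f$. We obtain $g\sqsupseteq_\mu f$ with $\post(g)=v'$, $\pre(g)\sqsupseteq_\mu\pre(f)$ and $\cnt(g)\sim_\mu\cnt(f)$. Repeating this backwards along the path proves (1).

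The source of a step can be enlarged in the same way. For (2), suppose the first $t$ steps have been realized by a path ending in $(c,v)$. Then $v\sim_\mu\pre(f_{t+1})$. Enlarge both the end of the path and the source of the next step to the componentwise maximum of these vectors. \qed
\end{proof}

To return from $P^{\langle\mu\rangle}$ to $P$, we replace each user by several copies.

\begin{definition}
A vector $w\in\N_+^n$ is \emph{$\mu$-faithful} if, for all $R\in\Gamma$ and all pairwise disjoint $S_1,\dots,S_d\subseteq[n]$,
\[
(|S_1|,\dots,|S_d|)\in R^{\langle\mu\rangle}
\quad\Longrightarrow\quad
(w(S_1),\dots,w(S_d))\in R.
\]
The set $\Gamma$ is \emph{$\mu$-inflatable} if for every $n$ there is a $\mu$-faithful $w\in\N_+^n$ with all entries congruent to $1$ modulo $\mu$.
\end{definition}

\begin{lemma}\label{lem:inflate}
Let $\Gamma$ be $\mu$-inflatable and let $P$ be a $\Gamma$-protocol. For every finite or infinite run $(c_t,v_t)_t$ of $P^{\langle\mu\rangle}$, there is a run $(c_t,v'_t)_t$ of $P$ with $v_t\sqsubseteq_\mu v'_t$ for all $t$.
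\end{lemma}

\begin{proof}
Name the users $1,\dots,n$ and assign the moves of each step to them. Take $w$ as in the definition and replace user $j$ by $w_j$ users that make the same moves. If $S_i$ is the set of original users with role $i$ in a step, the new role counts are $(w(S_i))_i$, which belong to the original primitive. Since $w_j\sqsupseteq_\mu1$, we have $v'_t\sqsupseteq_\mu v_t$. \qed
\end{proof}

\begin{theorem}\label{thm:precise}
For every finite set $\Gamma$ of primitives, $\alpha_\mu$ is precise for $\Gamma$ if and only if $\Gamma$ is $\mu$-inflatable.
\end{theorem}

\begin{proof}
Suppose $\Gamma$ is $\mu$-inflatable. Concrete witnesses for the steps of an abstract run form a sketch. Lemmas~\ref{lem:sketch} and~\ref{lem:inflate} turn it into a concrete run with the same image.

Now suppose $\alpha_\mu$ is precise. We first show that every $x\in R^{\langle\mu\rangle}$ satisfies $x\sqsubseteq_\mu r$ for some $r\in R$. Consider a protocol with initial user states $p_1,\dots,p_d$. It performs $\op{test}(R,\{p_1\},\dots,\{p_d\})$ and then lets every user in $p_i$ move to one of $x_i$ fresh states reserved for $p_i$. There is an abstract run that starts from $\alpha_\mu(x)$, passes the test, and occupies all fresh states. A concrete run with this image starts from the required $r$.

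Given $n$, take $Q=Q_0=[n]$. Let the controller perform, one after another, all rules $\op{test}(R,S_1,\dots,S_d)$ with $(|S_i|)_i\in R^{\langle\mu\rangle}$. Each of them is enabled by some $v\sim_\mu(1,\dots,1)$: choose $r\in R$ with $(|S_i|)_i\sqsubseteq_\mu r$, put one user in every state, and add $r_i-|S_i|$ users to one state of each nonempty $S_i$. So there is an abstract run that passes all tests with user vector $(1,\dots,1)$. Tests move nobody, so a concrete run with this image has a constant user vector $w$. It is $\mu$-faithful and satisfies $w\sim_\mu(1,\dots,1)$. \qed
\end{proof}

It will be convenient to construct faithful vectors with a residue other than $1$.

\begin{lemma}\label{lem:residue}
Let $e\in[m]$. Suppose that for every $n$ there is an $m$-faithful vector of length $n$ with all entries congruent to $e$ modulo $m$. Then $\Gamma$ is $\mu$-inflatable, where $\mu$ is the largest divisor of $m$ coprime to $e$.
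\end{lemma}

\begin{proof}
For such a vector, $(w(S_i))_i\sim_m e\cdot(|S_i|)_i$. Hence $R^{\langle m\rangle}$ is closed under multiplication by $e$. Every prime factor of $m/\mu$ divides $e$, so there is $k$ such that $m/\mu$ divides $e^k$ and $e^{k+1}\equiv1\pmod\mu$. If $x\sim_\mu r\in R$, then $e^kx\sim_m e^kr$. Thus $x\in R^{\langle\mu\rangle}$ implies $e^kx\in R^{\langle m\rangle}$.

Take a vector of length $ne^k$ as in the hypothesis and cut it into $n$ blocks of length $e^k$. By the implication just proved, the vector of block sums is $\mu$-faithful. Its entries are congruent to $e^{k+1}\equiv1$ modulo $\mu$. \qed
\end{proof}

\section{Parameterized Reachability and Liveness Problems}
\label{sec:pspace}

Even a precise abstraction can have spurious infinite runs, because an abstract loop may keep draining a state~\cite[Sect.~5]{EJW}. One relation on $Q$ detects this. For a sketch with flows $f_1,\dots,f_k$, let $E_t$ contain $(p,q)$ if some move $(i,p,q)$ occurs in $f_t$, and let $E$ be the composition of $E_1,\dots,E_k$ in this order. Call the sketch \emph{recurrent} if $k\geq1$, its first and last configurations have the same $\alpha_\mu$-image, and $(p,q)\in E$ implies $(q,p)\in E^*$.

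\begin{lemma}\label{lem:lasso}
Some run of $P^{\langle\mu\rangle}$ visits $c_f$ infinitely often if and only if there are a sketch from an initial configuration to some $(c_f,v)$ and a recurrent sketch starting in some $(c_f,v')$ with $v'\sim_\mu v$.
\end{lemma}

\begin{proof}
For flows $f_1,\dots,f_k$, let $H$ be the multigraph on $(\mathbb Z/k\mathbb Z)\times Q$ with an edge from $(t-1,p)$ to $(t,q)$ for each move $(i,p,q)$ occurring in $f_t$. The weight of the edge is the multiplicity of the move.

A run has finitely many different configurations. If it visits $c_f$ infinitely often, it therefore contains a cycle through some $(c_f,v)$. In the graph $H$ of this cycle, incoming and outgoing weights agree at every vertex, so every edge lies on a directed cycle. If $(p,q)\in E$, then $(0,p)$ reaches $(0,q)$, and hence $(0,q)$ reaches $(0,p)$. This means $(q,p)\in E^*$.

Conversely, consider the graph $H$ of a recurrent sketch. At each vertex, the incoming and outgoing weights are $\sim_\mu$-equivalent. In particular, a vertex has an incoming edge exactly if it has an outgoing edge. So each edge lies on a walk of length $k$ from layer $0$ to layer $0$, and by recurrence on a directed cycle. Thus the connected components of $H$ are strongly connected.

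Define the excess of a vertex as its incoming minus its outgoing weight. Excesses are multiples of $\mu$ and sum to zero on each component. As long as a vertex has positive excess, add $\mu$ along a directed path from it to a vertex with negative excess. This terminates with all excesses zero and preserves the $\sim_\mu$-class of each weight. The new weights define a cycle of $P^{\langle\mu\rangle}$ through some $(c_f,v'')$ with $v''\sim_\mu v$.

Multiplying all flows of this cycle by $1+\mu A$ gives another cycle, for any $A\in\N$. For large $A$, the two parts of Lemma~\ref{lem:sketch} turn the first sketch into a run to $(c_f,(1+\mu A)v'')$. \qed
\end{proof}

For the lower bounds we reduce control-state reachability to the other problems. Sending offending users to a sink is an idea from~\cite{EFM}.

\begin{lemma}\label{lem:wrapper}
From a $\Gamma$-protocol $P$ and a state $c_f$, one can compute in polynomial time a non-blocking $\Gamma$-protocol $P'$ for which the following are equivalent:
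\begin{enumerate}
\item $P$ can reach $c_f$;
\item $P'$ can reach a configuration with $\op{ctrl}=c_f\land\#\bot=0$;
\item some run of $P'$ visits $c_f$ infinitely often;
\item $P'$ has an infinite run.
\end{enumerate}
\end{lemma}

\begin{proof}
Add a copy $q'$ of every $q\in Q$, and states $\fuel,\spent,\bot$. Users start in $\spent$, and the controller starts in a new state $s$. On the rule from $s$ to $c_0$, every user outside $\bot$ moves to an arbitrary state of $Q_0\cup\{\fuel\}$. Add a rule from $c_f$ to $s$ that moves nobody. Replace each rule of $P$ by three consecutive rules:
\begin{enumerate}
\item[(i)] at least one user moves from $\fuel$ to $\spent$;
\item[(ii)] the original rule is applied with primed targets, and with all self-loops added to role $0$;
\item[(iii)] for every $q\in Q$, all users in $q$ move to $\bot$ and all users in $q'$ move to $q$.
\end{enumerate}
Users that are not mentioned stay idle. This protocol is non-blocking.

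Given (1), $P'$ can simulate the run of $P$ with enough fuel and repeat it forever, keeping $\bot$ empty. This gives (2) and (3), and (3) implies (4).

Conversely, consider a segment from $s$ to $c_f$ that does not revisit $s$ and in which nobody enters $\bot$. The users sent to $Q_0$ perform a run of $P$ in it, so (1) holds. Such a segment exists under (2). Under (4), the run visits $s$ infinitely often, since fuel is replenished only there. Nobody leaves $\bot$, so eventually nobody enters it, and again such a segment exists. \qed
\end{proof}

\begin{theorem}\label{thm:pspace}
If some $\alpha_\mu$ is precise for $\Gamma$, then control-state reachability, the CRP, repeated reachability and termination are \PSPACE-complete for $\Gamma$-protocols.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:precise} and Lemma~\ref{lem:inflate}, the four problems have the same answers for $P$ and $P^{\langle\mu\rangle}$. Runs of $P^{\langle\mu\rangle}$ can be multiplied by $1+\mu A$, so in the CRP we may replace $\#q\geq a$ by $\#q\ge1$ whenever $a\ge1$. Lemmas~\ref{lem:sketch} and~\ref{lem:lasso} now reduce all problems to the existence of sketches. For non-termination we guess $c_f$.

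Applying $\alpha_\mu$ to all flows preserves sketches and their relations $E$, so we can guess sketches one step at a time with multiplicities at most $\mu$. Each $R^{\langle\mu\rangle}$ is given by a fixed finite table. Besides the current step, we store two abstract configurations and the relation $E$ of the part of the loop guessed so far. Savitch's theorem gives membership in \PSPACE.

For hardness we follow~\cite{EJW} and reduce from intersection non-emptiness of complete deterministic finite automata~\cite{Kozen}. The users run the disjoint union of the automata, with one synchronization per letter. The controller finally tests, for each automaton, that one of its accepting states is occupied. This proves hardness of control-state reachability, and Lemma~\ref{lem:wrapper} transfers it to the other problems. \qed
\end{proof}

In particular, liveness and termination are in \PSPACE{} for all combinations of the primitives of~\cite{EJW}.

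\section{The Dichotomy}
\label{sec:dichotomy}

A \emph{constraint} over a finite set $V$ of variables is a tuple $(R,S_1,\dots,S_d)$ with $R\in\Gamma$ and pairwise disjoint $S_i\subseteq V$. A vector $z$ satisfies it if $(z(S_1),\dots,z(S_d))\in R$. A \emph{solution} of a finite set $\Phi$ of constraints is a positive vector $z\in\N_+^V$ that satisfies all of them.

\begin{definition}
A \emph{gauge} for $\Gamma$ is a pair $(\Phi,S)$ with $\emptyset\ne S\subseteq V$ such that $\Phi$ has a solution, and any two solutions $z,z'$ that agree outside $S$ satisfy $z'(S)\leq2z(S)$.
\end{definition}

\begin{example}
With the primitive $\{1\}$, the constraint $z_v=1$ is a gauge for $S=\{v\}$. With the primitive $x_1\geq x_2$, so is the pair of constraints $z_v\geq z_{v'}$ and $z_{v'}\geq z_v$.
\end{example}

\subsection{Primitives with a Gauge}

A gauge lets a protocol move groups of users whose sizes agree up to a factor of two. Errors of this size destroy a unary counter. We therefore represent the value $k$ by about $B^{2^k}$ groups, for a constant $B$.

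\begin{lemma}\label{lem:gauge}
If $\Gamma$ has a gauge, then control-state reachability is undecidable for $\Gamma$-protocols.
\end{lemma}

\begin{proof}
A counter program is a finite graph labeled with instructions $\op{inc}(x)$, $\op{dec}(x)$ and $\op{zero}(x)$. Counters start at $0$, decrements block at $0$, and zero tests block at positive values. It is undecidable whether the halting location is reachable~\cite{Minsky}. Below, $\op{loop}$ repeats its body a nondeterministic number of times.

Add a counter $s$, and precede every instruction on a counter $x$ by
\[
\op{loop}\{\op{dec}(x);\op{inc}(s)\};\ \op{zero}(x);\
\op{loop}\{\op{dec}(s);\op{inc}(x)\};\ \op{zero}(s).
\]
This preserves halting, and it ensures the following along every path:
\begin{quote}
$(\ast)$ The instructions applied to a counter since its last zero test, or since the start, are increments followed by decrements.
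\end{quote}

\emph{Moving a chunk.} Let $(\Phi,S)$ be a gauge over $V$. The user states are the elements of $V$, one state per counter, auxiliary states $y,t_1,t_2,t_3$, and the only initial state $\pool$. Besides tests we use three basic rules, in which all other users stay idle. In $\op{guess}(p,Y)$, each user in $p$ stays or moves to a state of $Y$. In $\op{move}(p,q)$, all users in $p$ move to $q$. The rule $\op{empty}(p)$ requires $\#p=0$.

The protocol begins with $\op{guess}(\pool,V\setminus S)$, and the users in $V\setminus S$ never move again. The macro $p\Rightarrow q$ performs $\op{guess}(p,S)$, tests that every state of $V$ is occupied, tests every constraint of $\Phi$, and moves all users in $S$ to $q$. We call the moved users a \emph{chunk}.

Fix the outcome of the initial guess, and let $U$ be the set of values $z(S)$ over the solutions extending it. If $U$ is empty, the protocol blocks at its first chunk. Some outcome makes $U$ nonempty. In that case let $u=\min U$ and $\|p\|=\#p/u$. Every chunk has between $u$ and $2u$ users, and a chunk of exactly $u$ users can be moved whenever $\|p\|\geq1$.

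\emph{Testing for a square.} The macro $\op{sq}(p,q)$ is
\begin{align*}
&\op{loop}\{p\Rightarrow t_1;\ \pool\Rightarrow t_3\};\ \op{empty}(p);\ \op{move}(t_1,p);\\
&\op{loop}\{t_3\Rightarrow\pool;\ \op{loop}\{p\Rightarrow t_1;\ q\Rightarrow t_2\};\ \op{empty}(p);\ \op{move}(t_1,p)\};\\
&\op{empty}(t_3);\ \op{empty}(q);\ \op{move}(t_2,q).
\end{align*}
It starts and ends with $t_1,t_2,t_3$ empty, and preserves $\#p$ and $\#q$. Let $\xi=\|p\|$ and suppose the macro completes. The first loop runs between $\xi/2$ and $\xi$ times, after which $\|t_3\|\in[\xi/2,2\xi]$. The outer loop of the second line thus runs between $\xi/4$ and $2\xi$ times. Each time, the inner loop runs between $\xi/2$ and $\xi$ times. So $q$ is emptied by between $\xi^2/8$ and $2\xi^2$ chunks, and
\begin{equation}\label{eq:square}
\|p\|^2/8\ \le\ \|q\|\ \le\ 4\|p\|^2 .
\end{equation}
Conversely, if $\xi$ is an integer, $\|q\|=\xi^2$ and the pool is large enough, the macro can complete using chunks of size $u$.

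\emph{Counters.} Let $B=2^{14}$, and let an exponent denote repetition. Initialize every counter $x$ by $(\pool\Rightarrow x)^B$, and implement the instructions by
\begin{align*}
\op{zero}(x):\quad&(x\Rightarrow t_1)^B;\ \op{empty}(x);\ \op{move}(t_1,x)\\
\op{inc}(x):\quad&\op{guess}(\pool,\{y\});\ \op{sq}(x,y);\ \op{move}(x,\pool);\ \op{move}(y,x)\\
\op{dec}(x):\quad&\op{guess}(\pool,\{y\});\ \op{sq}(y,x);\ (y\Rightarrow t_1)^B;\ \op{move}(t_1,y);\\
&\op{move}(x,\pool);\ \op{move}(y,x).
\end{align*}
If the program halts, the protocol can follow it with a large pool, using chunks of size $u$ and representing the value $k$ by $\|x\|=B^{2^k}$.

For the converse, we show by induction that the instructions completed in any run form a legal execution of the program. Suppose this holds so far, let $k$ be the value of $x$ in that execution, and put $\theta=2^{-k}\log\|x\|$. After initialization or a zero test of $x$ we have $k=0$ and $\theta\in[14,15]$. By \eqref{eq:square}, passing between the values $j$ and $j+1$ in either direction changes $\theta$ by at most $3\cdot2^{-(j+1)}$. By $(\ast)$, this has happened at most twice for each $j$ since the last zero test or initialization. The total change is at most $6$, so
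\[
8\le\theta\le21.
\]
If $k\ge1$, then $\log\|x\|\geq16$. Hence $\op{zero}(x)$ cannot complete, since it requires $\log\|x\|\le15$. If $k=0$, then $\log\|x\|\leq21$, and $\op{sq}(y,x)$ forces $\log\|y\|\leq12$. Hence $\op{dec}(x)$ cannot complete, since it requires $\log\|y\|\geq14$. The next completed instruction is therefore legal. So the controller can reach the halting location exactly if the program can. \qed
\end{proof}

The reduction uses the primitives of $\Gamma$ only as guards. All its other rules are guarded synchronizations in the sense of~\cite{EJW}.

\subsection{Primitives without a Gauge}

Without a gauge, a solvable set of constraints has solutions at many independent scales. Call a set of positive integers \emph{$\Lambda$-separated} if the ratio of any two consecutive elements is at least $\Lambda$.

\begin{lemma}\label{lem:grid}
Suppose $\Gamma$ has no gauge and $\Phi$ over $V$ has a solution. For every $L$, there are $2$-separated sets $Z_v$ of size $L$, for $v\in V$, such that every vector in $\prod_{v\in V}Z_v$ solves $\Phi$.
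\end{lemma}

\begin{proof}
Fix $v\in V$. Let $T_k$ be a set of fresh variables arranged as a complete binary tree of height $k$. For $t\in T_k$, let $D_t$ consist of $t$ and its descendants. Let $\Phi[v:=D_t]$ arise by replacing $v$ with the elements of $D_t$ in every set that contains $v$. Over the variables $(V\setminus\{v\})\cup T_k$, define
\[
\Phi_k=\bigcup_{t\in T_k}\Phi[v:=D_t].
\]
We show that every $\Phi_k$ has a solution. The set $\Phi_0$ is a renaming of $\Phi$. Suppose $\Phi_k$ has a solution. Since $(\Phi_k,T_k)$ is not a gauge, it has solutions $z,z'$ that agree outside $T_k$ and satisfy $z'(T_k)>2z(T_k)$. Keep their common values, copy $z$ to both subtrees of the root of $T_{k+1}$, and give the root the positive value $z'(T_k)-2z(T_k)$. The constraints of the non-root nodes hold because $z$ is a solution. Those of the root hold because the whole tree has sum $z'(T_k)$. So $\Phi_{k+1}$ has a solution.

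Apply this construction with $k=L-1$ to each original variable in turn, and take a solution $z$ of the result. For every choice of one node $t_v$ in the tree of each $v$, the vector $(z(D_{t_v}))_{v\in V}$ solves $\Phi$. In each tree, descend from the root to a leaf, always choosing a child whose subtree has the smaller sum. The $L$ sums along this branch form the required set $Z_v$. \qed
\end{proof}

A faithful vector must satisfy constraints on its subset sums, and these sums need not belong to the sets $Z_v$. Bounded alternation lets us fill in the missing values.

\begin{lemma}\label{lem:core}
Suppose $\Gamma$ has no gauge and all its primitives have bounded alternation with parameters $m,b$. Then there is $e\in[m]$ with the following property. For all $n,K\geq1$ there is an $m$-faithful $w\in\N_+^n$ whose entries are congruent to $e$ modulo $m$ and satisfy $w_1\ge K$ and $w_{j+1}\geq Kw_j$.
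\end{lemma}

\begin{proof}
It suffices to find $e$ and $w$ separately for each $n$, with $K=n$. Indeed, some $e$ then occurs for infinitely many $n$, and prefixes of faithful vectors are faithful.

There are finitely many $\sim_m$-classes. So we can fix $h\geq1$ such that, for every $R\in\Gamma$, each vector of $R^{\langle m\rangle}$ is $\sim_m$-equivalent to some $r\in R$ with $|r|\le h$. Let $\Psi_N$ be the set of all constraints over $N$ variables that $(1,\dots,1)$ satisfies. It is invariant under permutations of the variables. Put $\Psi=\Psi_{n+h}$ and $\Lambda=n+h+m+2$. For $j=n,\dots,1$, define
\[
M_j=2+b\,|\Psi|\,2^{(n+h)n}\,M_{j+1}\cdots M_n .
\]

\emph{Step 1: ordering the scales.} Apply Lemma~\ref{lem:grid} to $\Psi_{m(n+h)}$. By passing to subsets, we make each $Z_v$ a $\Lambda$-separated subset of one residue class modulo $m$. These sets are still as large as we wish. Some $n+h$ variables have the same residue $e\in[m]$, and we discard the others. The product of the remaining sets consists of solutions of $\Psi$.

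We now select the variables one by one and shrink their sets, first $h$ times to size $1$ and then to sizes $M_1,\dots,M_n$. If the next required size is $M$, select a remaining variable whose $M$-th smallest value is least. Keep its $M$ smallest values, and delete the $M$ smallest values of every other remaining variable. Every value of a later variable is then at least $\Lambda$ times every value of an earlier one.

Call the first $h$ variables \emph{spares}, and let $s$ be the vector of their values. Name the other variables $1,\dots,n$ in order of selection, so that $|Z_j|=M_j$.

\emph{Step 2: choosing $w$.} We choose $w_1,\dots,w_n$ in turn, with $w_j\equiv e\pmod m$ and $\min Z_j\le w_j\le\max Z_j$. Once $w_j$ is chosen, let $F_j$ be the set of integers congruent to $e$ modulo $m$ that have the form
\[
w_j+w(S)-s(J),\qquad S\subseteq[j-1],\quad J\text{ a set of spares}.
\]
Then $w_j\in F_j$ and $|F_j|\le2^{n+h}$. We maintain that
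\begin{equation}\label{eq:inv}
\{s\}\times F_1\times\dots\times F_j\times Z_{j+1}\times\dots\times Z_n
\quad\text{consists of solutions of }\Psi.
\end{equation}
Step 1 gives this for $j=0$. Suppose it holds for $j-1$. Fix all coordinates other than $j$ to values from that product, and let coordinate $j$ run through the positive integers congruent to $e$. In each constraint, the variable $j$ occurs in at most one set, so the constraint changes its truth value at most $b$ times. All values in $Z_j$ give solutions. Hence at most $b|\Psi|$ of the $M_j-1$ intervals between consecutive elements of $Z_j$ contain a value of residue $e$ that does not.

There are at most $2^{(n+h)n}M_{j+1}\cdots M_n$ ways to fix the other coordinates. By the choice of $M_j$, there are consecutive $a<a'$ in $Z_j$ such that every value of residue $e$ in $[a,a']$ gives a solution for all of them. Set $w_j=(m+1)a$. Each spare value and each of $w_1,\dots,w_{j-1}$ is at most $a/\Lambda$, so together they sum to at most $a$. Since $a'\geq\Lambda a$,
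\[
F_j\subseteq[ma,(m+2)a]\subseteq[a,a'].
\]
This proves \eqref{eq:inv} for $j$. Step 1 also gives $w_1\geq\Lambda$ and $w_{j+1}\geq\Lambda w_j$.

\emph{Step 3: faithfulness.} Let $S_1,\dots,S_d\subseteq[n]$ be disjoint, with $(|S_i|)_i\in R^{\langle m\rangle}$. Choose $r\in R$ with $r\sim_m(|S_i|)_i$ and $|r|\le h$. If $S_i$ is empty, then $r_i=0$, and we put $T_i=\emptyset$. For the other $i$, let $j_i=\max S_i$, choose pairwise disjoint sets $J_i$ of $r_i-1$ spares, and put $T_i=J_i\cup\{j_i\}$. Then $|T_i|=r_i$ for all $i$, so $(R,T_1,\dots,T_d)\in\Psi$.

Let $z$ agree with $s$ on the spares and with $w$ on $[n]$, except that
\[
z_{j_i}=w(S_i)-s(J_i).
\]
Modulo $m$, this is $e|S_i|-e(r_i-1)\equiv e$, so $z_{j_i}\in F_{j_i}$. By \eqref{eq:inv} for $j=n$, the vector $z$ solves $\Psi$. Therefore $(w(S_i))_i=(z(T_i))_i\in R$. \qed
\end{proof}

\subsection{Precision or Undecidability}

\begin{theorem}\label{thm:main}
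Let $\Gamma$ be a finite set of primitives of bounded alternation that includes the basic primitives. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] Some $\alpha_\mu$ is precise for $\Gamma$. Control-state reachability, the CRP, repeated reachability and termination are \PSPACE-complete for $\Gamma$-protocols.
\item[(b)] No $\alpha_\mu$ is precise for $\Gamma$. All four problems are undecidable for $\Gamma$-protocols, and the last three are undecidable even for non-blocking ones.
\end{enumerate}
Case (b) holds if and only if $\Gamma$ has a gauge.
\end{theorem}

\begin{proof}
If $\Gamma$ has no gauge, it is $\mu$-inflatable for some $\mu$ by Lemmas~\ref{lem:core} and~\ref{lem:residue}. Theorems~\ref{thm:precise} and~\ref{thm:pspace} give (a). If $\Gamma$ has a gauge, Lemmas~\ref{lem:gauge} and~\ref{lem:wrapper} give the undecidability claims, and Theorem~\ref{thm:pspace} excludes precision. \qed
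\end{proof}

To prove undecidability for such a set $\Gamma$, it is therefore enough to show, for each $\mu$, that faithful vectors of some length do not exist.

\begin{example}
Fix a real $\theta\in(0,1)$ and let $R$ be $x_1>\theta(x_1+x_2)$. Every $R^{\langle\mu\rangle}$ contains all positive pairs. A faithful vector of length $n\geq2$ would satisfy $w_j>\theta|w|$ for all $j$, which is impossible for $n\geq1/\theta$. So case (b) holds.
\end{example}

\begin{example}\label{ex:mix}
Let $R_1$ be $x_1^2>x_1+x_2$, and let $R_2$ be $x_1\geq x_2^2\lor x_2\geq x_1^2$. The constant vector $w_j=n+1$ is $1$-faithful for $\{R_1\}$. The vector with $w_1=1$ and $w_{j+1}=(w_1+\dots+w_j)^2$ is $1$-faithful for $\{R_2\}$. So $01$-abstraction is precise for each primitive alone.

For every $\mu$, both saturations contain all positive pairs. A faithful vector $(w_1,w_2)$ for $\{R_1,R_2\}$ would satisfy $w_1^2>w_2$ and $w_2^2>w_1$ by $R_1$, contradicting $R_2$. So the combination falls into case (b).
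\end{example}

Table~\ref{tab:results} places the theorem next to earlier results.

\begin{table}[t]
\caption{Our results, for protocols with a controller and the basic primitives, and existing results for individual models}
\label{tab:results}
\centering
\begin{tabular}{@{}p{0.43\textwidth}@{\qquad}p{0.48\textwidth}@{}}
\toprule
Our Results & Existing Results\\
\midrule
Every $\Gamma$ with a precise $\alpha_\mu$: all four problems are \PSPACE-complete &
CRP is \PSPACE-complete for polynomially abstractable compatible systems~\cite{EJW}; liveness is \textsf{NP}-complete for shared memory~\cite{DEGM}\\
\midrule
Every other $\Gamma$ of bounded alternation: all four problems are undecidable &
Liveness is undecidable for broadcast~\cite{EFM}; safety is undecidable for mixed guards~\cite{EK} and synchronous thresholds~\cite{SKWZ,EJ}\\
\bottomrule
\end{tabular}
\end{table}

\section{Presburger Primitives}
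\label{sec:presburger}

For Presburger primitives the boundary can be computed. By quantifier elimination, we may assume that they are given by Boolean combinations of linear inequalities with integer coefficients and linear congruences modulo a common $m$. This $m$ witnesses bounded alternation. Let $K\geq2$ exceed the sum of the absolute values of all coefficients and constants in the inequalities.

A vector is \emph{spread} if its nonzero entries, sorted increasingly, start at $K$ or above and grow by a factor of at least $K$ each time. On a spread vector, an inequality is decided by the largest nonzero entry that has a nonzero coefficient, or by its constant if there is none. So membership of a spread vector in $R\in\Gamma$ depends only on its $\sim_m$-class and the order of its entries. For $e\in[m]$, consider the condition
\begin{quote}
$(\mathrm S_e)$ For all $R\in\Gamma$ and $r\in R$, every spread vector $x\sim_m e\cdot r$ belongs to $R$.
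\end{quote}

\begin{theorem}\label{thm:presburger}
Let $\Gamma$ be a finite set of Presburger primitives. Case (a) of Theorem~\ref{thm:main} holds if and only if $(\mathrm S_e)$ holds for some $e\in[m]$. The $01$-abstraction $\alpha_1$ is precise for $\Gamma$ if and only if $(\mathrm S_m)$ holds. Both properties are decidable from formulas for $\Gamma$.
\end{theorem}

\begin{proof}
Suppose $w_1\geq2K$ and $w_{j+1}\geq2Kw_j$ for all $j$. Then $w_{\max S}\le w(S)<2w_{\max S}$ for nonempty $S$. So for disjoint sets $S_i$, the vector $(w(S_i))_i$ is spread, and its nonzero entries are ordered like the maxima of the $S_i$.

Assume $(\mathrm S_e)$. Take $w_j=e\lambda^j$, where $\lambda\geq2K$ and $\lambda\equiv1\pmod m$. If $(|S_i|)_i\sim_m r\in R$, then $(w(S_i))_i$ is spread and $\sim_m$-equivalent to $er$, so it belongs to $R$. Thus $w$ is $m$-faithful. Lemma~\ref{lem:residue} and Theorem~\ref{thm:precise} give a precise $\alpha_\mu$, with $\mu=1$ if $e=m$.

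Assume case (a). Then there is no gauge, and we take $e$ from Lemma~\ref{lem:core}. Let $r\in R$, and let $x\sim_m er$ be spread. The lemma gives a faithful $w$ of length at least $|r|$ with growth factor $2K$. Choose disjoint intervals $S_i$ of sizes $r_i$, arranged in the order of the entries of $x$. Then $(w(S_i))_i$ belongs to $R$, is spread, and has the same class and order as $x$. Hence $x\in R$, which proves $(\mathrm S_e)$.

Assume moreover that $\alpha_1$ is precise, and let $r\in R$ have arity $d$. Cut a $1$-faithful vector $w$ of length $dm$ into $d$ blocks of length $m$. Among any $m$ integers, some nonempty subfamily has a sum divisible by $m$. Let $S_i$ be such a subset of the $i$-th block if $r_i>0$, and let it be empty otherwise. Then $r'=(w(S_i))_i$ belongs to $R$ and $er'\sim_m mr$. Applying $(\mathrm S_e)$ to $r'$ proves $(\mathrm S_m)$.

Finally, each $(\mathrm S_e)$ is a Presburger sentence computable from the formulas. \qed
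\end{proof}

\begin{example}
The primitives $x\geq5$, $x_1\neq x_2$ and $x_1>10x_2\lor x_2>10x_1$ have a precise $01$-abstraction. For ``$x$ is odd'', $\alpha_2$ is precise and $\alpha_1$ is not. The primitive ``$x$ is odd or $x=2$'' falls into case (b).
\end{example}

\begin{remark}
Condition $(\mathrm S_m)$ is checked separately for each primitive. Hence Presburger primitives with a precise $01$-abstraction can be combined freely, as can the compatible steps in~\cite[Theorem~1]{EJW}. By Example~\ref{ex:mix}, this fails for quadratic inequalities.
\end{remark}

\section{Limits of the Framework}
\label{sec:limits}

We first show that Theorem~\ref{thm:main} needs a hypothesis on the primitives.

\begin{theorem}
There is a finite set $\Gamma$ of computable primitives for which no $\alpha_\mu$ is precise, but control-state reachability is decidable.
\end{theorem}

\begin{proof}
Let the characteristic sequence of $A\subseteq\N_+$ be the concatenation of all binary words in length-lexicographic order, and let $\Gamma=\{A,\N_+\setminus A\}$. Both sets contain arbitrarily long intervals, so both have saturation $\N_+$ for every $\mu$. An entry of a faithful vector would belong to both. Thus no $\alpha_\mu$ is precise.

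Let $P$ be a $\Gamma$-protocol. Call two steps \emph{opposite} if their rules in $P$ use $A$ and $\N_+\setminus A$, respectively. A finite run of $P^{\langle1\rangle}$ with named users is \emph{consistent} if opposite steps never have the same set of users in role $1$. Every run of $P$ is consistent.

Conversely, a consistent run prescribes, for some nonempty sets $S$ of users, whether $w(S)$ should belong to $A$. Choose $w_1,w_2,\dots$ in turn, each larger than the sum of its predecessors. The sums $w(S)$ for $S\subseteq[j-1]$ are then distinct. The prescriptions for sets with maximum $j$ therefore fix finitely many bits of $A$ at distinct offsets from $w_j$, and arbitrarily large $w_j$ satisfy them. Replacing user $j$ by $w_j$ copies gives a run of $P$.

It remains to decide whether a consistent run reaches $c_f$. Describe a run by the word that lists, for each step, the rule and the set of moves used. Such a word satisfies local conditions: it starts from initial states, controller states match, the targets of each letter are the sources of the next, and each set of moves is a legal flow in $P^{\langle1\rangle}$. For any word with these properties, a \emph{thread} selects one move from each letter, with matching targets and sources. Every move lies on a thread, so one user per thread gives a run with this word.

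Each user of any run follows a thread of its word. So the word belongs to a consistent run exactly if, for any two opposite positions, some thread has role $1$ at just one of them. This is expressible in monadic second-order logic on finite words, whose satisfiability problem is decidable~\cite{Buchi}. \qed
\end{proof}

Theorem~\ref{thm:pspace} assumes precision for all protocols over the given primitives. Compatibility of an individual counter system does not suffice. Following~\cite{EJW}, a system is \emph{fully compatible} if every step $(c,v)\to(c',v')$ has two properties. For each $w\sqsupseteq_1v$ there is a step $(c,w)\to(c',w')$ with $w'\sqsupseteq_1v'$, and for each $w'\sqsupseteq_1v'$ there is such a step with $w\sqsupseteq_1v$. It is \emph{polynomially abstractable} if, in addition, steps can be recognized in polynomial time and the $\sqsubseteq_1$-minimal steps have polynomially many users per state.

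\begin{theorem}
Termination and repeated reachability are undecidable for fully compatible, polynomially abstractable counter systems, even if minimal steps have at most two users per state.
\end{theorem}

\begin{proof}
Given a counter program $M$, add a counter $t$ and repeat the following round forever. First execute $\op{loop}\{\op{dec}(x)\};\op{zero}(x)$ for every counter $x$. Then execute $\op{loop}\{\op{inc}(t)\}$. Finally run $M$ until it halts, with $\op{dec}(t)$ before each instruction.

The controller follows this program. The user states, all initial, are the counters together with $\pool,\fuel,\bot$. Steps exist only between configurations in which every state is occupied, and $x$ has value $\#x-1$. An increment moves exactly one user from $\pool$ to $x$, and a decrement does the reverse. The step for $\op{zero}(x)$ moves all but one of the users in $x$ to $\bot$, and simultaneously moves any number of users from $\fuel$ to $x$.

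The system is fully compatible. Extra users can stay idle, except for those in $x$ during $\op{zero}(x)$. There, extra users in the source go to $\bot$, and extra users in the target come from $\fuel$. Steps are recognizable in polynomial time, and minimal steps have at most two users per state.

If $M$ halts, a run with a large pool completes infinitely many rounds. Conversely, an infinite run completes infinitely many rounds, because each loop exhausts a finite set of users and the simulation of $M$ consumes $t$. Nobody leaves $\bot$ or enters $\fuel$, so eventually both counts are constant. From then on, $\op{zero}(x)$ is an exact zero test, and a complete round contains a halting execution of $M$. \qed
\end{proof}

\section{Conclusion}

For systems with a controller and guarded synchronization, extended by primitives of bounded alternation, $01$-abstraction with residues accounts for every decidable case. It is precise exactly when the primitives admit no gauge, and reachability, liveness and termination are then all \PSPACE-complete. The extension to liveness conjectured in~\cite{EJW} holds for every set of primitives with a precise abstraction, and fails for unrestricted compatible counter systems.

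Our classification concerns finite-state processes and relies on the availability of synchronization. Purely asynchronous primitives have a different boundary, as rendezvous shows, and we leave their classification open. It also remains open whether a similar converse holds for timed or pushdown processes.

\end{document}
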